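# On the Global Optima of Adversarial Representation Learning with Neural Heads of Equal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial representation learning has a closed-form spectral optimum when the predictor and the adversary are linear regressors. In practice both are neural networks, and a wide adversary is expected to enforce much more than a linear one. We construct kernel encoders showing that it need not. With one hidden layer in each network, and mild conditions on the embedding dimension and predictor width, the global optimum is exactly the spectral value. This holds for every atomless input distribution and every finite adversary width, with no bound on the weights. The same holds at every depth for piecewise polynomial activations of degree at least two. For deeper ReLU networks, an adversary of equal depth needs width exponential in that of the predictor, and exponential width suffices. In contrast, one additional hidden layer of fixed size brings the optimum within any given tolerance of that against unrestricted adversaries.

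## 1. Introduction

Adversarial representation learning (ARL) trains three functions together. An encoder $E$ maps the data $x$ to an embedding $z$, a predictor $T$ estimates a target $y$ from $z$, and an adversary $A$ tries to estimate a sensitive attribute $s$ from $z$. We call $T$ and $A$ the *heads*.

Sadeghi, Yu and Boddeti [1] solved this problem for kernel encoders and linear heads. The optimum is the sum of the negative eigenvalues of an explicit operator, which we call the *spectral value*. They point out that their analysis does not directly cover neural networks. Three questions remain.

– The optimum with neural heads is unknown. It has been analyzed for linear heads and for arbitrary measurable heads, and these two values can be far apart.

– Universal approximation suggests that a wide adversary is nearly as strong as an unrestricted one. That argument fixes the embedding first. In ARL the architecture is fixed first, and the encoder can adapt to it.

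– The embedding dimension that is optimal for linear heads has been proposed as an upper bound for non-linear heads [2]. It is unclear whether spare dimensions can change the optimum.

**Contributions:** We show that the closed form of [1] extends to neural heads of equal depth. The encoder can hide any prediction so that the predictor recovers it, while the adversary does no better than linear regression on that prediction. We also determine changes of architecture that remove the effect. For a predictor with $L$ hidden layers of width $w$, the results are as follows.

| Heads | Adversary width | Global optimum |
|---|---|---|
| One hidden layer each; ReLU, tanh, GELU, etc. | any finite $W\ge w$ | exactly spectral |
| Equal depth; piecewise polynomial of degree $\ge2$ | any finite $W\ge w$ | exactly spectral |
| Equal depth $L\ge2$; ReLU | $w\le W\le e^{cw/L}$ | nearly spectral |
| Equal depth $L\ge2$; ReLU | $W\ge e^{CLw}$ | nearly unrestricted |
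| Adversary one layer deeper | $W\ge\max\{w,W_0\}$ | nearly unrestricted |

In the first two rows, the sizes of the predictor and the embedding do not depend on $W$. For scalar attributes, two tanh units or four ReLU units suffice.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|v\|=(\mathbb E|v|^2)^{1/2}$. The centered square-integrable functions of $x$ form a Hilbert space $\mathcal H$. Projectors act on random vectors coordinatewise. A vector split into two blocks is written $z=(z',z'')$, and $\Delta_bF=F(\cdot+b)-F$.

## 2. Prior Work

**Optima of Adversarial Representation Learning:** The spectral solution of [1] was applied to free embeddings in [2] and adapted to kernel dependence measures in [3]. Xie et al. [4] analyze unrestricted heads. Zhao et al. [5] prove a spectral bound for unrestricted regression heads, and the lower bound in our Lemma 1 is of the same kind. Our contribution is that fixed neural heads reach the spectral value, even on data for which unrestricted heads fall far short of it.

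**Adversaries of Limited Capacity:** Elazar and Goldberg [6] observed that attributes hidden from a training adversary can be recovered afterwards. Kim et al. [7] show that a one-unit discriminator controls the fairness of predictors in certain norm-bounded classes. Our predictors have few units but large weights. Arora et al. [8, 9] fool small discriminators with randomly chosen finitely supported distributions, and we adapt their idea to make our encoders deterministic.

**Depth Separation:** Exponential separations are known between one and two hidden layers [10, 11], and between all adjacent ReLU depths [12]. Each exhibits a hard function under a particular distribution. We need to bound the adversary's risk by exactly the linear risk for arbitrary attributes, and in our exact results the predictor stays fixed as the adversary grows.

We use several earlier ideas. Concentrating mass near a surface with many normals appears in Safran and Shamir [11]. Our layered ReLU construction was suggested by Safran's hierarchy [12]. Annihilating ridge sums by directional derivatives is classical [13]. The polytope decomposition in Appendix C.2 is standard in work on perfect privacy [14].

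## 3. Adversarial Representation Learning with Neural Heads

### 3.1 Problem Setting

Let $x\in\mathbb R^d$ have an atomless law. Let $y\in\mathbb R^p$ and $s\in\mathbb R^q$ be centered and square-integrable. Categorical attributes are included through centered one-hot vectors.

A *kernel encoder* is a map $E:\mathbb R^d\to\mathbb R^r$ whose coordinates are finite Gaussian kernel expansions. We use only that these form a linear space of bounded functions which approximates every compactly supported continuous function uniformly. All our constructions are kernel encoders, and all our converse bounds hold for arbitrary Borel encoders.

Let $\mathcal N(L,w)$ denote the networks with $L$ hidden layers of at most $w$ units, activation $\sigma$, arbitrary real weights and biases, and an affine output layer. Define

$$
J_y(E)=\inf_{T\in\mathcal N(L,w)}\|y-T(E(x))\|^2,\qquad J_s(E)=\inf_{A\in\mathcal N(L',W)}\|s-A(E(x))\|^2 .
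$$

For $\lambda\in[0,1]$, the objective of [1] with its constant terms removed, and its global optimum, are

$$
J_\lambda(E)=(1-\lambda)\big(J_y(E)-\|y\|^2\big)-\lambda\big(J_s(E)-\|s\|^2\big),\qquad V=\inf_E J_\lambda(E).
$$

Throughout, $\sigma$ is continuous, non-constant and definable in an o-minimal expansion of the real field. This covers piecewise polynomials with finitely many pieces, as well as tanh, sigmoid, softplus, ELU, SiLU and GELU [15, 16]. We call $\sigma$ *curved* if it is $C^1$ with strictly monotone derivative on some open interval.

Put $\bar y=\mathbb E[y\mid x]$ and $\bar s=\mathbb E[s\mid x]$. The population form of the matrix in [1] is the operator on $\mathcal H$ given by

$$
Bg=\lambda\sum_{i=1}^q\langle \bar s_i,g\rangle\bar s_i-(1-\lambda)\sum_{i=1}^p\langle \bar y_i,g\rangle\bar y_i .
$$

The spectral value $\beta$ is the sum of its negative eigenvalues.

For $f\in\mathcal H^p$, let $J_{\rm lin}(f)=\min_C\|s-Cf\|^2$. We call the game *$\rho$-linearizable* if for every $f\in\mathcal H^p$ and $\varepsilon>0$ there are a kernel encoder $E$ and a predictor $T\in\mathcal N(L,w)$ with

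$$
\|T(E(x))-f\|^2\le\varepsilon,\qquad J_s(E)\ge(1-\rho)J_{\rm lin}(f)-\varepsilon .
$$

**Lemma 1.** *If $L'=L$, $W\ge w$ and the game is $\rho$-linearizable, then*

$$
\beta\le V\le\beta+\lambda\rho\|s\|^2 .
$$

All proofs appear in the appendix. Since $f$ is arbitrary, $0$-linearizability reproduces the whole trade-off front of linear heads to any accuracy, including points that no $\lambda$ selects.

### 3.2 The Shallow Case

**Theorem 2.** *Let $L=L'=1$, and assume one of the following.*

*(a) $\sigma$ is curved and $r,w\ge2p$.*

*(b) $\sigma$ is ReLU and $r,w\ge(p+1)(q+1)$.*

*Then the game is $0$-linearizable for every finite $W$. In particular, $V=\beta$ for every $W\ge w$ and every $\lambda$.*

For (a), we embed a slightly noisy copy $t$ of $f$ as

$$
z=(u,\;G(u)+\delta t), \tag{1}
$$

where $u$ is random, $G$ applies $\sigma$ coordinatewise, and $\delta$ is small. The predictor subtracts $G(u)$ and rescales. A fixed direction is normal to the graph of $G$ only on a null set, and this forces the adversary to depend polynomially on $t$ in the limit. Noise with small variance but heavy tails then rules out every degree above one.

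For (b), the graph of a ReLU layer has finitely many faces, so a wide adversary could treat each one separately. We instead place $f$ in a shuffled list of $q+1$ values and append a pointer to its position. The pointer is multiplied by a random scale. The predictor can follow the pointer at every large scale, but each adversary unit can combine the pointer and the list non-linearly at only one of the scales used.

### 3.3 Extension to Deep Heads

**Theorem 3.** *Let $L=L'\ge1$.*

*(a) Let $\sigma$ be piecewise polynomial with maximal degree $k\ge2$, and let $r,w\ge2p$. Then the game is $0$-linearizable for every finite $W$. Hence $V=\beta$ for all $W\ge w$.*

*(b) Let $\sigma$ be ReLU, and suppose $n=\lfloor\min\{r,w\}/(3L)\rfloor\ge p$. Then the game is $\rho$-linearizable with $\rho=2LWe^{-n/4}$. Hence, for $W\ge w$,*

$$
\beta\le V\le\beta+2\lambda LWe^{-n/4}\|s\|^2 .
$$

Part (a) covers squared ReLU and hard-swish. It uses (1) with a graph of degree $k^L$, whereas the adversary changes pieces only on surfaces of degree at most $k^{L-1}$, whatever its width. Part (b) nests (1) $L$ times, and each level makes one adversary layer affine.

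## 4. Analytical Bounds

We now show where linearization stops. Define the *unrestricted value*

$$
V_\infty=\inf_a\Big\{\lambda\|\mathbb E[s\mid a]\|^2-(1-\lambda)\|\mathbb E[y\mid a]\|^2\Big\},
$$

where $a$ ranges over finite-valued functions of $x$. By martingale convergence, this is the optimum when the encoder and both heads are arbitrary Borel functions.

We say that $\sigma$ *has a step* if some one-hidden-layer network $S:\mathbb R\to\mathbb R$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Each individually named activation above has one, obtained from $\sigma$ or its first or second difference.

**Theorem 4.** *Let $r,w\ge p$. Then $V\le V_\infty$ for all $L'$ and $W$. For each $\varepsilon>0$, we have $V\ge V_\infty-\varepsilon$ in each of the following cases.*

*(a) $\sigma$ has a step, $L'=L+1$, and $W\ge\max\{w,W_0\}$.*

*(b) $\sigma$ is ReLU, $L'\ge2$, and $W\ge W_0\,Lw\,2^{Lw}$.*

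*(c) $\sigma$ has a step, $r=p=1$, $L'\ge1$, and $W\ge W_1$.*

*Here $W_0$ depends only on $\varepsilon$, $\sigma$ and the data, while $W_1$ may also depend on $L$ and $w$.*

Part (a) shows that the depth in Theorems 2 and 3 is sharp. For fixed $L\ge2$, $r\ge w$ and data with $\beta<V_\infty$, part (b) and Theorem 3(b) place the critical ReLU width at $2^{\Theta(w)}$. Part (c) shows that the condition $r\ge2p$ is sharp for a scalar target.

## 5. An Example

Let $x$ be uniform on $[0,1]$, and fix $\theta\in(0,1)$. Let $y$ be a function of $x$ that equals $\pm\theta^{-1/2}$ with probability $\theta/2$ each and is zero otherwise. Put

$$
s=\frac{|y|-\sqrt\theta}{\sqrt{1-\theta}},\qquad\lambda=\tfrac12 .
$$

The attributes $y$ and $s$ are orthonormal, so $\beta=-1/2$. On the other hand, every label $a$ satisfies

$$
\|\mathbb E[y\mid a]\|^2\le\big\|\mathbb E\big[\,|y|\mid a\big]\big\|^2=\theta+(1-\theta)\|\mathbb E[s\mid a]\|^2 .
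$$

Hence $V_\infty\ge-\theta/2$. Equality is attained by $a=\operatorname{sign}y$, with $\{y=0\}$ split equally between the two signs. The ratio $\beta/V_\infty=1/\theta$ is therefore unbounded.

Take one-hidden-layer ReLU heads with $r=w=4$ and any $W\ge4$. By Theorem 2, every $\varepsilon$-optimal encoder has $J_y\le2\varepsilon$ and $J_s\ge1-2\varepsilon$. The game thus reports almost perfect utility and almost no leakage. Yet substituting the prediction $\hat y$ for $y$ in the formula for $s$ gives error at most $\|y-\hat y\|^2/(1-\theta)$. So *every* near-optimal encoder reveals $s$ almost completely to two additional ReLU units placed after the predictor.

Now take one-hidden-layer tanh heads with $w=2$. The operator $B$ has one negative eigenvalue. For $r=1$ the optimum tends to $-\theta/2$ as $W\to\infty$, while for $r=2$ it equals $-1/2$. The dimension bound suggested in [2] therefore fails for neural heads.

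## 6. Concluding Remarks

The spectral formula of [1] gives the exact global optimum for a broad family of neural heads. It does so because an expressive encoder can reduce an equally deep adversary to a linear one. One additional adversary layer prevents this, in cases where no amount of width does.

Our results concern the population infimum under squared loss. The encoders depend on $W$, and we do not bound their size or the predictor's weights. We make no claim that gradient descent finds them. We also leave open whether Theorem 3(a) holds for tanh or GELU when $L\ge2$.

# Appendices

Appendix A proves Lemma 1. Appendix B reduces linearization to the construction of a random embedding. Appendices C, D and E prove Theorems 2, 3 and 4.

We use the following standard facts.

**(F1)** In an o-minimal structure, a definable function of one variable is piecewise $C^1$. A definable family of sets has finite VC dimension. The members of a definable family of subsets of $\mathbb R$ are unions of boundedly many points and intervals [15].

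**(F2)** Suppose the subgraphs of a class of $[0,K]$-valued functions have finite VC dimension. Then empirical means converge to expectations in probability, uniformly over the class and over all distributions [17]. Our classes are continuous in their parameters, so the relevant suprema are measurable.

**(F3)** A locally integrable function whose $m$-fold differences all vanish almost everywhere is a polynomial, since its distributional derivatives of order $m$ vanish.

**(F4)** Let $\tau_\nu(t)\propto(1+|t|^2)^{-(k+\nu)/2}$ be a probability density on $\mathbb R^k$. A polynomial of degree $j$ lies in $L^2(\tau_\nu)$ if and only if $2j<\nu$. A fixed translation or dilation changes $\tau_\nu$ by factors bounded above and below.

## A. Proof of Lemma 1

Take any Borel encoder and any predictor with $\hat y=T(E(x))$ square-integrable. Let $P$ project onto the span of the centered coordinates of $\hat y$. Then $\|y-\hat y\|^2\ge\|y\|^2-\|Py\|^2$. Every affine function of $T$ is an admissible adversary, so $J_s(E)\le\|s\|^2-\|Ps\|^2$. Since

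$$
\lambda\|Ps\|^2-(1-\lambda)\|Py\|^2=\operatorname{Tr}[PB]\ge\beta,
$$

taking the infimum over $T$ gives $J_\lambda(E)\ge\beta$.

Conversely, let $P$ project onto the negative eigenspace of $B$, and put $f=Py$. Then $\|y-f\|^2=\|y\|^2-\|Py\|^2$ and $\|s\|^2-\|Ps\|^2\le J_{\rm lin}(f)\le\|s\|^2$. Applying linearizability to $f$ and letting $\varepsilon\to0$ gives $V\le\beta+\lambda\rho\|s\|^2$. ∎

## B. From Random Embeddings to Kernel Encoders

For a random vector $h\in\mathbb R^q$, define the truncated loss $\ell_K(h)=\mathbb E\min\{|s-h|^2,K\}$.

**Lemma 5.** *Let $v$ be a random vector. Let $h_n$ be Borel functions with $\ell_{K_n}(h_n(v))\to c<\infty$, where $K_n\to\infty$. Then there is a function $H$, square-integrable for the law of $v$, with the following properties.*

*(a) $\|s-H(v)\|^2\le c$.*

*(b) Suppose $v$ has a density on an open set $\Omega$ that is bounded below by a positive constant on each compact subset. For $\omega\in\{0,1\}^m$, let $S_{n,\omega}$ be volume-preserving homeomorphisms of the ambient space, and let $S_\omega$ be volume-preserving homeomorphisms of $\Omega$. Suppose $S_{n,\omega}^{\pm1}\to S_\omega^{\pm1}$ locally uniformly on $\Omega$. If*

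$$
\sum_\omega(-1)^{\omega_1+\dots+\omega_m}\,h_n\circ S_{n,\omega}
$$

*vanishes on each compact subset of $\Omega$ outside a set of measure $o(1)$, then the same alternating sum of the $H\circ S_\omega$ vanishes almost everywhere.*

*Proof.* Put $H_n=h_n\mathbf 1\{|h_n|\le\sqrt{K_n}/2\}$. If $H_n(v)\ne h_n(v)$ and $|s|\le\sqrt{K_n}/4$, the truncated loss is at least $K_n/16$. Hence $\Pr(H_n(v)\ne h_n(v))\to0$.

When both $|s|$ and $|h_n(v)|$ are at most $\sqrt{K_n}/2$, the truncated loss equals $|s-H_n(v)|^2$. The complementary event has probability $o(1)$, and on it $|s-H_n(v)|\le2|s|$. Thus $\|s-H_n(v)\|^2\le c+o(1)$. Pass to a subsequence on which $H_n$ converges weakly to some $H$. Weak lower semicontinuity gives (a).

In (b), $H_n$ also converges weakly in Lebesgue $L^2$ on compact subsets of $\Omega$. For $\varphi\in C_c(\Omega)$,

$$
\int(H_n\circ S_{n,\omega})\varphi=\int H_n\,(\varphi\circ S_{n,\omega}^{-1})\longrightarrow\int(H\circ S_\omega)\varphi .
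$$

On the support of $\varphi$, the alternating sum of the $H_n\circ S_{n,\omega}$ is bounded in $L^2$ and vanishes outside a set of measure $o(1)$. By Cauchy–Schwarz, its integral against $\varphi$ tends to zero. ∎

Let $f\in\mathcal H^p$ take finitely many values. A *code* for $f$ is a random vector $z$ that, given $f$, has a density and is independent of $(x,y,s)$. A *decoder* is a locally uniform limit of networks in $\mathcal N(L,w)$.

By (F1), $\sigma'(b)\ne0$ for some $b$. As $\kappa\to0$, the quotient $(\sigma(b+\kappa t)-\sigma(b))/(\kappa\sigma'(b))$ tends to $t$ locally uniformly. A decoder may therefore use the identity in place of $\sigma$ at any unit.

**Lemma 6.** *Let $z$ be a code of dimension at most $r$, and let $D$ be a decoder. Suppose that $\|D(z)-f\|^2\le\varepsilon$ and that $\ell_K(A(z))\ge J$ for all $A\in\mathcal N(L',W)$. Then some kernel encoder $E$ and some $T\in\mathcal N(L,w)$ satisfy*

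$$
\|T(E(x))-f\|^2\le4\varepsilon,\qquad J_s(E)\ge J-\varepsilon .
$$

*Proof.* Unused embedding coordinates are set to zero. For a sample $(z_l,s_l)_{l\le n}$, put

$$
\Phi=\inf_A\frac1n\sum_{l=1}^n\min\{|s_l-A(z_l)|^2,K\}.
$$

By (F1) and (F2), we can fix $n$ so that, under every distribution, $\Phi$ is within $\varepsilon/2$ of the population infimum with probability at least $0.9$.

Since $x$ is atomless, there is a finite partition of $\mathbb R^d$ into cells $C_k$ of probability at most $1/(10n^2)$, with $f$ equal to a constant $f_k$ on $C_k$. Draw independent vectors $\zeta_k$ from the laws of $z$ given $f=f_k$. Choose uniformly bounded kernel expansions $\psi_{k,i}$ with $\psi_{k,i}(x)\to\mathbf 1_{C_k}(x)$ almost surely as $i\to\infty$. Put

$$
E_i=\sum_k\zeta_k\psi_{k,i}.
$$

Draw $n$ independent copies $(x_l,s_l)$, independently of $\zeta$. With probability at least $0.95$, the $x_l$ lie in distinct cells. Condition on such a sample, and let $\zeta'$ collect the vectors of these cells and $\zeta''$ the others. Then

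$$
(E_i(x_l))_{l\le n}=M_i\zeta'+N_i\zeta'',\qquad M_i\to I,\quad N_i\to0 .
$$

The vector $\zeta'$ has a density and is independent of $\zeta''$. Invertible affine maps act continuously on densities in $L^1$, so this law converges to that of $\zeta'$ in total variation. For large $i$, the law of $(E_i(x_l),s_l)_{l\le n}$ is therefore within $0.1$ of that of $n$ independent copies of $(z,s)$.

On this sample, $\Phi\ge J-\varepsilon/2$ with probability at least $0.8$. Given $\zeta$, the sample is i.i.d., so $\Phi\le J_s(E_i)+\varepsilon/2$ with probability at least $0.9$. Hence $J_s(E_i)\ge J-\varepsilon$ with probability at least $0.7$ over $\zeta$.

For fixed $\zeta$, bounded convergence gives

$$
\|D(E_i(x))-f\|^2\longrightarrow\sum_k\Pr(x\in C_k)\,|D(\zeta_k)-f_k|^2 .
$$

The limit has mean at most $\varepsilon$. By Markov's inequality and Fatou's lemma, for large $i$ the left side is below $3\varepsilon$ with probability at least $1/2$. Some realization thus satisfies both bounds. Its range is bounded, so a network $T$ approximates $D$ uniformly there. ∎

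**Reduction.** It suffices to prove linearizability for finite-valued $f$. Indeed, write a non-zero $f$ as $Mf_0$, where $f_0$ has orthonormal coordinates and $M$ has full column rank. Approximate $f_0$ by centered finite-valued functions. The projectors onto their spans converge, and hence so does $J_{\rm lin}$.

From now on, $f$ is finite-valued and $e=s-Cf$ is the least-squares residual. Then $\mathbb Ee=0$, $\mathbb E[ef^T]=0$ and $\|e\|^2=J_{\rm lin}(f)$. For a square-integrable random vector $H$,

$$
\mathbb E[e\cdot H]=0\quad\Longrightarrow\quad\|s-H\|^2=\|e\|^2+\|Cf-H\|^2\ge\|e\|^2. \tag{2}
$$

By Lemma 6, it is enough to find, for each $\varepsilon>0$, a code, a decoder and a finite $K$ with

$$
\|D(z)-f\|^2\le\varepsilon,\qquad\inf_A\ell_K(A(z))\ge(1-\rho)\|e\|^2-\varepsilon. \tag{3}
$$

## C. Proof of Theorem 2

A one-hidden-layer adversary is a *ridge sum* $A(z)=\sum_{j=1}^W\phi_j(a_j\cdot z)$, with unit vectors $a_j$ and vector-valued functions $\phi_j$. Differences commute, so

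$$
\Delta_{b_1}\cdots\Delta_{b_W}A=0\qquad\text{whenever } b_j\perp a_j\text{ for all }j. \tag{4}
$$

### C.1 Curved Activations

Let $I$ be a bounded open interval on which $\sigma'$ is continuous and strictly monotone. Put $G(u)=(\sigma(u_1),\dots,\sigma(u_p))$. Draw $u$ uniformly from $I^p$ and $g$ from $\tau_3$, independently of each other and of the data. Set $t=f+\eta g$, with $\eta>0$ so small that $\|t-f\|^2\le\varepsilon$. Define

$$
z_n=(u,\,G(u)+t/n),\qquad D_n(z)=n\big(z''-G(z')\big).
$$

The decoder uses $2p$ units, and $D_n(z_n)=t$.

Suppose that (3), with $\rho=0$ and $K=n$, fails for every $n$. Choose adversaries $A_n$ witnessing the failure, and put $h_n(u,t)=A_n(u,G(u)+t/n)$. Pass to a subsequence on which the losses converge and the directions $a_{n,j}$ converge to unit vectors $a_j$. Lemma 5, with $v=(u,t)$ and $\Omega=I^p\times\mathbb R^p$, gives a function $H$ with

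$$
\|s-H(u,t)\|^2\le\|e\|^2-\varepsilon. \tag{5}
$$

**Step 1: $H$ is a polynomial in $t$.** Fix vectors $b_j\perp a_j$. Their projections $b_{n,j}$ onto $a_{n,j}^\perp$ converge to $b_j$. In the coordinates $(u,t)$, translating $z$ by $b/n$ is the map

$$
(u,t)\mapsto\Big(u+b'/n,\;\;t+b''-n\big[G(u+b'/n)-G(u)\big]\Big).
$$

This homeomorphism preserves volume by Fubini's theorem. On $\Omega$ it converges locally uniformly, also for bounded varying $b$, to

$$
(u,t)\mapsto(u,\,t+\pi_ub),\qquad\pi_ub=b''-G'(u)b' .
$$

The inverses converge likewise. Apply (4) with steps $b_{n,j}/n$, followed by Lemma 5(b). For almost every $u$,

$$
\Delta_{\pi_ub_1}\cdots\Delta_{\pi_ub_W}H(u,\cdot)=0 .
$$

By using a countable dense set of tuples and the continuity of translations in $L^1_{\rm loc}$, we can choose the exceptional set of $u$ independently of the $b_j$.

The map $\pi_u$ sends $a_j^\perp$ onto $\mathbb R^p$ unless $\ker\pi_u\subset a_j^\perp$. That inclusion means

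$$
a'_{j,i}+\sigma'(u_i)\,a''_{j,i}=0\qquad\text{for all } i\le p.
$$

Since $a_j\ne0$ and $\sigma'$ is injective on $I$, it holds only on a null set of $u$. By (F3), $H(u,\cdot)$ is a polynomial for almost every $u$.

**Step 2: $H$ is affine in $t$.** The density of $t$ is comparable to $\tau_3$, and $H(u,\cdot)$ is square-integrable for almost every $u$. By (F4), it is affine. Now $u$ is independent of $(e,t)$, while $\mathbb Ee=0$ and $\mathbb E[et^T]=0$. Thus $\mathbb E[e\cdot H]=0$, and (2) contradicts (5). ∎

### C.2 ReLU

**Step 1: The list.** Put $N=q+1$. Let $f_1,\dots,f_m$ be the values of $f$, and put $e_i=\mathbb E[e\mid f=f_i]$. The law of $f$ belongs to the polytope

$$
\Big\{\mu\in\mathbb R^m_{\ge0}:\ \sum_i\mu_i=1,\ \ \sum_i\mu_ie_i=0\Big\},
$$

whose vertices have at most $N$ non-zero entries. Write this law as a convex combination $\sum_k\alpha_k\mu^k$ of vertices. Given $f=f_i$, draw $k$ with probability proportional to $\alpha_k\mu^k_i$, using fresh randomness. Then $\mathbb E[e\mid k]=0$.

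List the values in the support of $\mu^k$, pad the list with zeros to length $N$, and shuffle it uniformly. Call the result $c=(c_1,\dots,c_N)$. Let $\iota$ be the position to which the entry $f$ was moved. Then $\iota$ is uniform and independent of $(e,f,k)$. We claim that

$$
\mathbb E[e\mid c]=0,\qquad\mathbb E[e\mid\iota]=0,\qquad\mathbb E[ec_i^T\mid\iota]=0\quad(i\le N). \tag{6}
$$

The first identity holds because $c$ is determined by $k$ and the independent shuffle. The second follows from independence. For the third, $c_i=f$ when $\iota=i$. When $\iota\ne i$, the mean of $c_i$ given $(e,f,k,\iota)$ is $(\Sigma_k-f)/(N-1)$, where $\Sigma_k$ is the sum of the list. Both $\Sigma_k$ and $f$ are uncorrelated with $e$.

**Step 2: The pointer.** Fix a small $\eta>0$. Put $t=c+\eta g$, where $g\sim\tau_3$ on $\mathbb R^{Np}$ is independent. Given $\iota$, draw $\xi\in\mathbb R^N$ with fresh randomness as follows. With probability $\eta$, draw it from $\tau_1$. Otherwise, draw it from $\tau_1$ conditioned on $\xi_\iota$ being the only positive coordinate.

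The density of $(\xi,t)$ is comparable to $\tau_1\otimes\tau_3$. By (6),

$$
\mathbb E[e\mid t]=0,\qquad\mathbb E[e\mid\xi]=0,\qquad\mathbb E[et^T\mid\xi]=0. \tag{7}
$$

The code is $z=(M\xi,t)$, for an independent positive scale $M$ chosen below. The decoder is

$$
D(z)=\sum_{i=1}^N\big[\sigma(z'_i\mathbf 1+z''_i)-\sigma(z'_i)\mathbf 1\big],
$$

where $\mathbf 1\in\mathbb R^p$ and $\sigma$ acts coordinatewise. The dimension and the number of units both equal $N(p+1)$.

As $M\to\infty$, $D(z)$ tends to $\sum_i\mathbf 1\{\xi_i>0\}t_i$, and it is dominated by $\sum_i|t_i|$. This limit tends to $f$ in $L^2$ as $\eta\to0$. We can therefore fix $\eta$ and $M_0$ so that $\|D(z)-f\|^2\le\varepsilon$ whenever $M\ge M_0$.

**Step 3: Separated adversaries.** Call a ridge sum in $(\xi,t)$ *$\kappa$-separated* if each of its $W$ directions satisfies

$$
\min\{|a'|,|a''|\}\le\kappa^{-1}\max\{|a'|,|a''|\}.
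$$

We claim that for some integer $\kappa\ge2$, every such sum $h$ has $\ell_\kappa(h(\xi,t))\ge\|e\|^2-\varepsilon/2$.

Otherwise, take counterexamples with $\kappa\to\infty$ whose losses and directions converge. Lemma 5 gives $H$ with $\|s-H\|^2\le\|e\|^2-\varepsilon/2$.

Each limiting direction has the form $(a',0)$ or $(0,a'')$. It is therefore orthogonal to every step in $t$, or to every step in $\xi$. Project such steps as in C.1, and apply (4) and Lemma 5(b). After taking further differences if necessary, we find that any $W$ differences in $\xi$ followed by any $W$ differences in $t$ annihilate $H$.

On $L^2(\tau_\nu)$, consider the bounded functionals $F\mapsto\int\varphi\,\Delta_{b_1}\cdots\Delta_{b_W}F$ with $\varphi\in C_c$. By (F3) and (F4), their common kernel $\mathcal K_\nu$ consists of the constants for $\nu=1$, and contains only affine functions for $\nu=3$. Their representing vectors span a dense subspace of $\mathcal K_\nu^\perp$. Each coordinate of $H$ is thus orthogonal to $\mathcal K_1^\perp\otimes\mathcal K_3^\perp$ in $L^2(\tau_1\otimes\tau_3)$. It follows that

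$$
H(\xi,t)=H_0(t)+H_1(\xi)+H_2(\xi)\,t,
$$

with each term square-integrable. By (7), $\mathbb E[e\cdot H]=0$. This contradicts (2) and proves the claim.

**Step 4: The scale.** Let $M$ be uniform on $\{M_0\kappa^{2i}:1\le i\le n\}$. In the variables $(\xi,t)$, an adversary unit with weights $(a',a'')$ has direction proportional to $(Ma',a'')$. It violates separation only if both blocks are non-zero and

$$
\kappa^{-1}<M|a'|/|a''|<\kappa .
$$

At most one of the $n$ scales satisfies this. Every adversary is therefore $\kappa$-separated at all but $W$ scales, so for $n>W$,

$$
\ell_\kappa(A(z))\ge(1-W/n)\big(\|e\|^2-\varepsilon/2\big).
$$

For large $n$, this gives (3) with $\rho=0$. ∎

## D. Proof of Theorem 3

### D.1 Piecewise Polynomial Activations

Choose a bounded open interval $I$ on which $\sigma$ is a polynomial of degree $k$. Let $\alpha$ be a non-constant affine map taking $\sigma(I)$ into $I$. The network $\gamma=\sigma\circ(\alpha\circ\sigma)^{\circ(L-1)}$ has width one and $L$ hidden layers. On $I$ it is a polynomial of degree $m=k^L$.

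Use the code and decoder of C.1 with $G(u)=(\gamma(u_1),\dots,\gamma(u_p))$. The decoder has $L$ layers of $2p$ units. Suppose that (3) fails for every $n$, and define $A_n$ and $h_n$ as before. Only Step 1 needs a new proof.

First, no non-zero polynomial $P$ of degree below $m$ vanishes identically on the graph of $G$ over $I^p$. Indeed, the products $\prod_iu_i^{a_i}\gamma(u_i)^{b_i}$ with $a_i<m$ have distinct leading monomials $\prod_iu_i^{a_i+mb_i}$, so they are linearly independent. Consequently, $P(u,G(u))\ne0$ for almost every $u\in I^p$.

Now assign one polynomial piece of $\sigma$ to each hidden unit of $A_n$. Under this assignment, the input of every unit is a polynomial of degree at most $k^{L-1}<m$, and the network output has degree at most $m$. Form *test polynomials* by subtracting each breakpoint of $\sigma$ from each unit input, over all assignments. Their number does not depend on $n$.

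Suppose that all test polynomials have constant sign on a set. By induction over the layers, one assignment is valid on the whole set, so $A_n$ is a single polynomial there.

Replace identically zero test polynomials by $1$, and normalize all coefficient vectors. Along a subsequence, they converge to non-zero polynomials of degree below $m$. For almost every $u$, none of these limits vanishes at $(u,G(u))$. For such $u$ and any $R$, the function $h_n(u,\cdot)$ is therefore a polynomial of degree at most $m$ on $\{|t|\le R\}$ for all large $n$.

Hence each fixed $(m+1)$-fold difference of $h_n$ in $t$ vanishes on compact sets outside measure $o(1)$. By Lemma 5 and (F3), we obtain a function $H$ that satisfies (5) and is a polynomial in $t$ for almost every $u$. Step 2 of C.1 gives the contradiction. ∎

### D.2 ReLU

We may assume $\rho<1$. Put $r_l=p+ln$, so that $r_{l-1}\le Ln$ for $l\le L$, and $r_L\le r$. For $u\in\mathbb R^n$, define

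$$
G_l(u)=Q_l\,\big(\sigma(u_i-j)\big)_{1\le i\le n,\;1\le j\le2L}.
$$

Here $Q_l$ is an $r_{l-1}\times2Ln$ Vandermonde matrix with distinct nodes, so any $r_{l-1}$ of its columns are independent. Let $u$ be uniform on $(\frac12,2L+\frac12)^n$.

**Step 1: Hyperplanes contain little of the graph.** We claim that every non-zero affine function $P(z)=a'\cdot z'+a''\cdot z''+a_0$ satisfies

$$
\Pr\big(P(u,G_l(u))=0\big)\le e^{-n/4}. \tag{8}
$$

If $a''=0$, the probability is zero. Otherwise $Q_l^Ta''$ has fewer than $r_{l-1}$ zero entries, and hence at least $Ln$ non-zero entries. Let $n_i$ of these belong to the coordinate $u_i$.

The $i$th partial derivative of $P(u,G_l(u))$ depends only on $u_i$. At each of its $n_i$ jumps $j$, it is non-zero on at least one of $(j-\frac12,j)$ and $(j,j+\frac12)$. It therefore vanishes with probability at most $1-n_i/(4L)$. The gradient of a piecewise affine function vanishes almost everywhere on its zero set. By independence, the probability in (8) is at most $\prod_i(1-n_i/(4L))\le e^{-n/4}$.

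**Step 2: Nesting.** Let $z^0=f+\eta g$, with $g$ independent and uniform on $[-1,1]^p$, and with $\|z^0-f\|^2\le\varepsilon$. For independent copies $u^l$ of $u$, define

$$
z^l=\big(u^l,\;G_l(u^l)+\delta_lz^{l-1}\big),\qquad l=1,\dots,L .
$$

Each $z^l$ is bounded and has a density given $f$. One layer with $2Ln$ ReLU units and $r_{l-1}$ identity units recovers $z^{l-1}$ from $z^l$. So a decoder with $L$ layers of width $3Ln\le w$ recovers $z^0$ from $z^L$.

The *fiber* over $u$ is the set of points $(u,G_l(u)+\delta_lt)$ with $t$ in the support of $z^{l-1}$. Choose $\delta_l>0$ successively so that every affine function takes both signs on the fiber with probability at most $2e^{-n/4}$.

Such a choice exists. Otherwise, normalized counterexamples with $\delta_l\to0$ would converge along a subsequence to a non-zero affine function $P$. Whenever $P(u,G_l(u))\ne0$, they would eventually have constant sign on the fiber over $u$. The reverse Fatou lemma would then contradict (8).

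**Step 3: Removing layers.** Fix an adversary. Except with probability $2We^{-n/4}$ over $u^L$, all its first-layer units are affine on the fiber. It then agrees, as a function of $z^{L-1}$, with a network having $L-1$ hidden layers of width $W$. Repeat this argument $L$ times. With probability at least $1-\rho$ over $(u^1,\dots,u^L)$, the adversary is affine in $z^0$. The $u^l$ are independent of $(z^0,s)$, so

$$
\ell_K(A(z^L))\ge(1-\rho)\inf_{h\text{ affine}}\ell_K(h(z^0)).
$$

As $K\to\infty$, near-minimizers on the right are bounded in probability. Since $z^0$ has a density, their coefficients are bounded and converge along a subsequence. Fatou's lemma and (2) show that the infimum has limit at least $\|e\|^2$. This proves (3). ∎

## E. Proof of Theorem 4

**Upper bound.** Let $a$ be a finite-valued function of $x$, and put $f=\mathbb E[y\mid a]$. Use the code $z=f+\eta g$, with independent Gaussian $g$, and the identity decoder. By Lemma 5(a),

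$$
\lim_{K\to\infty}\inf_A\ell_K(A(z))\ge\|s-\mathbb E[s\mid z]\|^2\ge\|s-\mathbb E[s\mid a]\|^2 .
$$

Apply Lemma 6, let $\eta$ and $\varepsilon$ tend to zero, and take the infimum over $a$. This gives $V\le V_\infty$.

**Lower bound.** Fix $\varepsilon\in(0,1)$ and a Borel encoder $E$. Choose $\hat y=T(E(x))$ with $\|y-\hat y\|^2\le\min\{J_y(E)+\varepsilon,\|y\|^2\}$. Then $\|\hat y\|\le2\|y\|$.

Partition $[-R,R)^p$ into $m$ half-open cubes of side $\varepsilon$. For a shift $b\in[0,\varepsilon)^p$, let $a\in\{1,\dots,m\}$ index the cube containing $\hat y-b$, and put $a=0$ if there is none. By Chebyshev's inequality and the integrability of $|y|^2$, we can choose $R$ independently of $E$, $T$ and $b$ so that $\mathbb E[|y|^2\mathbf 1\{a=0\}]\le\varepsilon$. Predicting the center of the shifted cube, or zero when $a=0$, gives

$$
\|y-\mathbb E[y\mid a]\|^2\le\big(\|y-\hat y\|+\varepsilon\sqrt p\big)^2+\varepsilon. \tag{9}
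$$

Choose $K$ so that $s^K=s\mathbf 1\{|s|\le K\}$ satisfies $\|s-s^K\|\le\varepsilon$. Then $\mathbb E[s^K\mid a]$ is a constant plus a combination of the indicators $\mathbf 1\{a=i\}$, $1\le i\le m$, with coefficients of norm at most $2K$. If the adversary can approximate all these indicators simultaneously within $\varepsilon/(2Km)$ in $L^2$, then

$$
J_s(E)^{1/2}\le\|s-\mathbb E[s\mid a]\|+2\varepsilon. \tag{10}
$$

Together, (9) and (10) give $J_\lambda(E)\ge V_\infty-O(\varepsilon)$, with a constant depending only on the data. It remains to approximate the indicators.

**Case (a).** For a function $\phi$ on $\mathbb R^p$, define

$$
\|\phi\|_*=\sup\big\{\|\phi(v)\|:\ \|v\|\le2\|y\|+\sqrt p\big\},
$$

where $v$ ranges over random vectors. By Chebyshev's inequality, a uniformly bounded sequence that converges locally uniformly also converges in $\|\cdot\|_*$.

Every bounded continuous function is such a limit of trigonometric polynomials, by cutting it off, extending it periodically and applying Fejér's theorem. In turn, cosine is such a limit of one-hidden-layer networks. To see this, approximate it on a long interval by a staircase with small jumps, and replace each jump by a sufficiently steep copy of the step $S$. Hence one-hidden-layer networks approximate every bounded continuous function in $\|\cdot\|_*$.

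Fix $\delta>0$. For each cube, choose a continuous function $\phi_i:\mathbb R^p\to[0,1]$ that equals its indicator outside the $\delta$-neighborhood of the grid hyperplanes. Averaging over $b$ gives a shift for which $\hat y-b$ lies in that neighborhood with probability at most $2p\delta/\varepsilon$.

Take $\delta$ small, and then approximate each $\phi_i$ in $\|\cdot\|_*$. The total number $W_0$ of units is independent of $E$, $T$, $L$, $w$ and $r$. The adversary copies $T$ in its first $L$ layers and applies these units to $T(z)-b$ in its last layer.

**Case (b).** Take $b=0$. The predictor has at most $2^{Lw}$ activation patterns. The set of $z$ with a given pattern and a given label $i\ge1$ is an intersection of at most $Lw+2p$ strict or weak affine inequalities.

The indicator of each inequality is a bounded pointwise limit of combinations of two ReLU units. The product of $j$ indicators $\chi_1,\dots,\chi_j$ equals $\sigma(\chi_1+\dots+\chi_j-j+1)$. By dominated convergence, two layers of width $2m(Lw+2p)2^{Lw}$ therefore approximate all the label indicators arbitrarily well. Further layers pass these non-negative values on unchanged.

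**Case (c).** Take $b=0$. By (F1), the set of $z\in\mathbb R$ with a given label is a union of points and intervals, whose number is bounded independently of $T$. Its indicator is thus a combination of boundedly many half-line indicators and a constant.

As $\kappa\to\infty$, the bounded functions $S(\kappa(z-c)\pm\sqrt\kappa)$ converge pointwise to $\mathbf 1\{z\ge c\}$ and $\mathbf 1\{z>c\}$. So one layer of bounded width approximates all the label indicators. Any further layers approximate the identity on the bounded range of its output. ∎
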